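\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{teo}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}

\title{Large deviations for stationary associated indicators with exponential cluster tails: a double logarithmic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\tableofcontents

\begin{abstract}
Abadi bounded the upper deviations of the number $N_n$ of occurrences of a clustered event in terms of its probability $p$, the size of its clusters, and a $\psi$-type dependence coefficient.
We ask how much survives if the coefficient is dropped and the variables are positively correlated in the sense of association.
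We consider stationary associated indicators whose residual cluster size has tail at most $\rho^s$.
For fixed $\rho<\alpha<1$ we construct finitely dependent examples in which the exponential decay rate of $\P(N_n\ge\alpha n)$ is only $O(1/\log\log(1/p))$ as $p\to0$.
This order is the true one: we prove a Bernstein inequality above the level $\rho$ for the whole class, with no hypothesis on mixing or covariance decay.
When clusters are runs of consecutive occurrences and $p<\rho$, we show that the level $\rho$ cannot be lowered, and we find the optimal exponent to first order as $\alpha\downarrow\rho$ and, for fixed $\alpha$, as $\rho\to0$.
\end{abstract}

\section{Introduction}

The model for deviation inequalities for indicators is Chernoff's bound of 1952 \cite{chernoff}. If $N_n$ is a sum of $n$ independent Bernoulli($p$) variables and $p<\alpha<1$, then
\begin{equation}\label{chernoff}
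\P(N_n\ge\alpha n)\le e^{-nH(\alpha|p)},\qquad
H(\alpha|p)=\alpha\log\frac{\alpha}{p}+(1-\alpha)\log\frac{1-\alpha}{1-p}.
\end{equation}
This exponent is optimal, and it has two regimes.
(1) For \emph{mild} deviations, $\alpha=p+\epsilon$ with $\epsilon$ small, it is close to the Gaussian value $\epsilon^2/(2p(1-p))$.
(2) For \emph{very large} deviations, $\alpha$ fixed and $p\to0$, it grows like $\alpha\log(1/p)$.

There are extensions to $m$-dependent variables, strongly mixing sequences and Markov chains \cite{janson,merlevede,paulin}. For associated variables, the exponential inequalities of Ioannides and Roussas and of Oliveira assume a rate of decay of the covariances \cite{ioannides,oliveira}. Lebowitz and Schonmann obtained a large deviation theorem for translation invariant FKG measures \cite{lebowitz}.

Recently Abadi \cite{abadi} considered events that occur in clusters. His inequalities use the moment generating function $M$ of the residual cluster size and one coefficient $\Psi(q)$, which compares the counts after a cluster with the stationary ones. His recursion yields the exponent
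\begin{equation}\label{abadi}
\sup_{\lambda>0}\big\{\alpha\lambda-\Psi(q)\,p\,(e^\lambda-1)M(\lambda)\big\}.
\end{equation}
(The theorems of \cite{abadi} are centred at $p$. We quote the form given by their proof, which is centred at $\Psi(q)p$, and we use it only for comparison.)
Suppose that the residual cluster size has tail at most $\rho^s$ and that $\Psi(q)$ stays bounded. Then (\ref{abadi}) is at least $\alpha\log(1/\rho)-o(1)$ as $p\to0$.

Positive correlation motivates \cite{abadi} but plays no role in its proofs. One may therefore hope that, for variables which really are positively correlated, the coefficient can be removed, leaving a bound in terms of $p$ and the clusters alone. The closest earlier result supports this hope. Liggett and Steif \cite[Theorem 1.2, with $0$ and $1$ exchanged]{liggett} consider stationary sequences that remain associated when conditioned to equal one on any finite set. If runs of $\ell$ ones have probability at most $\rho^\ell$ for all $\ell$, such a sequence is stochastically dominated by independent Bernoulli($\rho$) variables. It thus has exponent at least $H(\alpha|\rho)$ for $\alpha>\rho$, whatever $p$ is. That conditional hypothesis is much stronger than association. Under association alone, we know of no earlier result that derives an exponential bound at some level $\alpha<1$ from the cluster size.

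\medskip
Our purpose is to determine how far this improvement can go for stationary associated sequences. We show that no exponent independent of $p$ exists. For fixed $\rho<\alpha<1$, the best exponent valid for the whole class has order
\[
\frac{1}{\log\log(1/p)}\qquad(p\to0).
\]
So, for a given bound on the clusters, making the event rarer weakens the guarantee. On the other hand, for $0<\epsilon\le1-\rho$ one always has
\begin{equation}\label{bernstein}
\P\big(N_n\ge(\rho+\epsilon)n\big)\le
\exp\left(-\frac{\epsilon^2n}{12(\rho+\epsilon)+2\epsilon\log^+\log(1/p)}\right).
\end{equation}

The double logarithm has a simple origin. Association allows one to superpose $k$ deviations of density $\alpha$ at $k$ times the cost of one. They leave a fraction $(1-\alpha)^k$ of holes, and filling a hole costs $\log(1/p)$. Once $k$ is of order $\log\log(1/p)$ the holes are cheap, and a long cluster has been produced.

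The proofs have three ingredients.
(1) A random set whose translates cannot be superposed more efficiently than this. The poor covering properties of random sets are classical, see Newman and Bollob\'as, Janson and Riordan \cite{newman,bollobas}.
(2) A process made of rare independent translates of that set. It is Poisson representable in the terminology of \cite{forsstrom}.
(3) For the upper bound, a random partition of a long interval among $k$ copies of the deviation. This builds on the random subset proof of Chernoff's bound by Impagliazzo and Kabanets \cite{impagliazzo}.

Theorem \ref{teoEx} is the construction and Theorem \ref{teoUp} is the inequality. Theorems \ref{teoLarge} and \ref{teoMild} describe the optimal exponent in the two regimes.
Section 2 fixes the setting, Section 3 states the results and gives examples, and Section 4 contains the proofs. The appendix collects two auxiliary estimates.

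\section{Definitions}

\subsection{Framework}

Throughout, $(I_x)_{x\in\Z}$ is a stationary sequence with values in $\{0,1\}$. We write $p=\P(I_0=1)\in(0,1)$ and $N_n=I_0+\dots+I_{n-1}$. Intervals of times are intervals of integers, and $\log^+=\max(\log,0)$. For a finite set $S\subset\Z$ put
\[
u(S)=\P(I_x=1\text{ for all }x\in S).
\]

The sequence is \emph{associated} if any two nondecreasing functions of finitely many coordinates have nonnegative covariance. Nondecreasing functions of a family of independent variables are associated \cite{harris,esary}. Association gives
\begin{equation}\label{super}
u(S\cup S')\ge u(S)\,u(S'),\qquad\text{and hence}\qquad u(S)\ge p^{|S|}.
\end{equation}

Clusters are defined as in \cite{abadi}. Fix an integer $q\ge1$. Two successive occurrences belong to the same cluster if their distance is at most $q$. When $I_0=1$, the \emph{residual cluster size} $R$ is the number of occurrences after time $0$ in the cluster of $0$. (It is denoted $N_1^\tau$ in \cite{abadi}.) We set $M(\lambda)=\E(e^{\lambda R}\mid I_0=1)$. For independent variables,
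\[
\P(R\ge s\mid I_0=1)=p_q^{\,s},\qquad\text{where}\quad p_q=1-(1-p)^q .
\]

\subsection{The problem}

For $0<\rho<1$, let $\cP_q(p,\rho)$ be the class of stationary associated sequences with marginal $p$ such that
\begin{equation}\label{tail}
\P(R\ge s\mid I_0=1)\le\rho^s\qquad\text{for all }s\ge1 .
\end{equation}
The best exponent that an inequality can have over this class is
\[
J_q(p,\rho,\alpha)=\inf_{\P\in\cP_q(p,\rho)}\ \inf_{n\ge1}\ -\frac1n\log\P(N_n\ge\alpha n).
\]

For every $q$, condition (\ref{tail}) gives $u([0,\ell))\le p\rho^{\ell-1}$, and therefore
\begin{equation}\label{runs}
\limsup_{\ell\to\infty}u([0,\ell))^{1/\ell}\le\rho .
\end{equation}
Our upper bounds use only (\ref{runs}). By Markov's inequality, (\ref{runs}) also holds with $\rho=e^{-\lambda}$ whenever $\lambda>0$ and $M(\lambda)<\infty$.

\section{Main results}

\subsection{Theorems}

We use the notation
\[
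r=\log\frac1\rho,\qquad L=\log\frac1p,\qquad L_q=\frac1q\log\frac1{p_q},
\]
so that $L_1=L$. The results involve the quantity
\[
G_q(p,\rho,\alpha)=\max_{k\ge1}\frac{r-(1-\alpha)^kL_q}{k}.
\]
The maximum over the integers $k$ exists and is positive, since the terms are eventually positive and tend to zero. Our first result is the lower bound for the deviation.

\begin{teo}\label{teoEx}
Let $q\ge1$ and $p,\rho,\alpha\in(0,1)$, with $p_q<\rho^q$. Let $g>G_q(p,\rho,\alpha)$ and $\eta>0$. There are an integer $m$ and a stationary, associated, $m$-dependent sequence with marginal $p$ such that
\begin{itemize}
\item[(a)] $\P(R\ge s\mid I_0=1)\le p_q^{\,s}+\eta\rho^s$ for all $s\ge1$;
\item[(b)] $u(S)\ge e^{-gm}$ for some $S\subset[0,m)$ with $|S|\ge\alpha m$;
\item[(c)] $\P(N_n\ge\alpha n)\ge e^{-gn}$ for every positive multiple $n$ of $m$.
\end{itemize}
In particular, $J_q(p,\rho,\alpha)\le G_q(p,\rho,\alpha)$.
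\end{teo}

\begin{remark}
The clusters of this sequence give no warning of its deviations. For each fixed $\lambda\in(0,r)$, part (a) shows that $M(\lambda)$ exceeds its value for independent variables by at most $O(\eta)$. Also, (c) holds for arbitrarily large $n$, so a better exponent cannot be rescued by a prefactor depending on the process.
\end{remark}

The second result goes in the opposite direction.

\begin{teo}\label{teoUp}
Let $(I_x)$ be stationary and associated, with marginal $p$, and assume (\ref{runs}) for some $\rho<1$. Let $0<\alpha\le1$, $0<w<1$ and $k\ge1$, and let $B$ be binomial with parameters $k$ and $\alpha$. Then, for every $n\ge1$,
\begin{equation}\label{main}
\P(N_n\ge\alpha n)\le\exp\left(-\frac nk\,\E\log\frac{wp+(1-w)B/k}{\rho}\right).
\end{equation}
Consequently,
\begin{equation}\label{explicit}
-\frac1n\log\P(N_n\ge\alpha n)\ge\frac1k\left[\log\frac\alpha\rho-(1-\alpha)^kL-\frac{2}{(k+1)\alpha}\right],
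\end{equation}
and (\ref{bernstein}) holds for all $0<\epsilon\le1-\rho$.
\end{teo}

\begin{remark}
Ergodicity is not assumed, and association enters only through (\ref{super}). The sequences constructed for Theorems \ref{teoEx} and \ref{teoMild} are ergodic. Hence the results below are unchanged if $\cP_q(p,\rho)$ is restricted to ergodic sequences, as in \cite{abadi}.
\end{remark}

Together the two theorems describe the very large deviations.

\begin{teo}\label{teoLarge}
Let $0<\rho<\alpha<1$.
\begin{itemize}
\item[(a)] For every fixed $q\ge1$, as $p\to0$,
\[
\log\frac\alpha\rho\,\log\frac1{1-\alpha}-o(1)\ \le\ J_q(p,\rho,\alpha)\,\log\log\frac1p\ \le\ \log\frac1\rho\,\log\frac1{1-\alpha}+o(1).
\]
\item[(b)] For $q=1$ and every $p\in(0,\rho)$,
\[
\left(1-\frac{3}{\alpha^2\log(1/\rho)}\right)G_1(p,\rho,\alpha)\le J_1(p,\rho,\alpha)\le G_1(p,\rho,\alpha).
\]
Thus $J_1/G_1\to1$ as $\rho\to0$ with $\alpha$ fixed, uniformly in $p<\rho$.
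\end{itemize}
\end{teo}

\begin{remark}
By (a), the double logarithm in (\ref{bernstein}) cannot be replaced by a function of smaller order, whatever the numerical constants. We do not determine the exact constant in (a). The ratio of the two constants is at most $2$ when $\alpha\ge\sqrt\rho$, and it tends to one as $\rho\to0$ or $\alpha\to1$.
\end{remark}

For runs of consecutive occurrences we also identify the threshold and the mild regime.

\begin{teo}\label{teoMild}
Fix $0<p<\rho<1$ and take $q=1$.
\begin{itemize}
\item[(a)] For every positive sequence $v_n\to0$ there is an ergodic sequence in $\cP_1(p,\rho)$ with $\P(N_n\ge\rho n)\ge v_n$ for all large $n$. For $0<\alpha<1$, one has $J_1(p,\rho,\alpha)>0$ if and only if $\alpha>\rho$.
\item[(b)] As $\epsilon\downarrow0$,
\[
J_1(p,\rho,\rho+\epsilon)=(1+o(1))\,\frac{\epsilon^2}{2\rho(1-\rho)} .
\]
\end{itemize}
\end{teo}

So mild deviations above $\rho$ are, to first order, no worse than those of independent Bernoulli($\rho$) variables. Finally, the construction is exactly optimal for the probability of success on an arbitrary set of times.

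\begin{cor}\label{corSpread}
Let $0<p<\rho<1$ and let $a\in(0,r)$ be the solution of $a\,(1+\log(L/a))=r$. Then
\[
\sup\big\{u(S)^{1/|S|}:\ \P\in\cP_1(p,\rho),\ S\subset\Z\text{ finite and nonempty}\big\}=e^{-a}.
\]
\end{cor}

\begin{remark}
A product measure dominating the whole class must have density at least $e^{-a}$. This exceeds $\rho$, and it tends to one as $p\to0$. Under association alone, the conclusion of Liggett and Steif therefore fails even if $\rho$ is replaced by any $\rho'<1$ depending only on $\rho$.
\end{remark}

\subsection{Examples}

\begin{itemize}
\item[(a)] \emph{Independent variables.} Here (\ref{runs}) holds with $\rho=p$. For $p<\alpha<1$, take $k=1$ and $w=(1-\alpha)/(1-p)$. The fraction in (\ref{main}) equals $\alpha/p$ if $B=1$, and $(1-\alpha)/(1-p)$ if $B=0$. Thus Theorem \ref{teoUp} contains (\ref{chernoff}) with its exact exponent.

\item[(b)] \emph{Markov chain.} Let $p<\rho$. Consider the two-state chain that moves to $1$ with probability $\rho$ from state $1$, and with probability $p(1-\rho)/(1-p)$ from state $0$. This is the indicator process of the first example in \cite{abadi}. The second probability is smaller than the first. So the chain is associated and is dominated by independent Bernoulli($\rho$) variables, and its exponent at $\alpha>\rho$ is at least $H(\alpha|\rho)$.

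The chain has equality in (\ref{tail}) for $q=1$, so its clusters are the largest allowed. Yet it need not be the worst case. For $p=10^{-6}$, $\rho=0.1$ and $\alpha=0.5$ one has $H(\alpha|\rho)\approx0.511$, whereas $G_1\approx0.374$, attained at $k=5$.

\item[(c)] \emph{Pairwise positive correlation.} Positive covariances cannot replace association in Theorem \ref{teoUp}. Let $q=1$, $p<\rho<1$ and $\alpha<1$. Choose an integer $d$ such that $\beta=1-1/d$ satisfies $\beta\ge\alpha$ and $\beta-p>2/d$. With a small probability $\eta\le1/2$, let $(I_x)$ have period $d$, one zero per period and a uniform phase. Otherwise let it be independent with parameter $p_0<p$, chosen to make the marginal equal to $p$. Every covariance is at least
\[
\eta(1-\eta)(\beta-p_0)^2-\eta/d^2>0 .
\]
Moreover $u([0,s])\le p^{s+1}+\eta\mathbf 1_{\{s<d\}}$, so (\ref{tail}) holds for small $\eta$. But this stationary, non-ergodic sequence has $\P(N_n\ge\alpha n)\ge\eta$ whenever $d$ divides $n$.
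\end{itemize}

\section{Proofs}

\subsection{The construction}

We first build a set whose translates cover no better than independent random sets would. Given $m$ and a finite $T\subset\Z$, write
\[
k_T(x)=\#\{t\in T:\ t\le x<t+m\}.
\]
Note that $\sum_{x\in\Z}k_T(x)=m|T|$.

\begin{lema}\label{cover}
Let $0<\alpha<\beta<1$, $q\ge1$ and $\delta>0$. For arbitrarily large $m$ there are sets $S\subset D\subset[0,m)$ such that
\begin{itemize}
\item[(a)] $|S|\ge\alpha m$, and $[y-q+1,y]\subset D$ for every $y\in S$;
\item[(b)] for every finite $T\subset\Z$ and every finite interval $W$,
\[
|W\setminus(D+T)|\ge\sum_{x\in W}(1-\beta)^{k_T(x)}-\delta m|T| .
\]
\end{itemize}
\end{lema}

\begin{proof}
Fix positive integers $h$ and $K$ with $\beta(1-q/h)>\alpha$ and $(1-\beta)^K\le\delta/2$. Let $m$ be a multiple of $h$, and cut $[0,m)$ into cells of length $h$. Keep each cell independently with probability $\beta$, and let $D$ be the union of the kept cells. Obtain $S$ by deleting the first $q-1$ points of each kept cell. By the law of large numbers, (a) holds with probability tending to one as $m\to\infty$.

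Call a pair $(T,W)$ \emph{basic} if $1\le|T|\le K$ and $W$ is a nonempty interval contained in $[t,t+m)$ for every $t\in T$. For such a pair, a point $x\in W$ lies outside $D+T$ exactly when none of the cells containing the points $x-t$, $t\in T$, is kept. There are at most $|T|$ such cells. Hence $|W\setminus(D+T)|$ has mean at least $(1-\beta)^{|T|}|W|$. Changing the status of one cell changes this variable by at most $Kh$. By Lemma \ref{mcd}, the inequality
\begin{equation}\label{basic}
|W\setminus(D+T)|\ge(1-\beta)^{|T|}|W|-\delta m/4
\end{equation}
fails with probability at most $\exp(-\delta^2m/(8K^2h))$.

Inequality (\ref{basic}) is invariant under a common translation of $T$ and $W$, and there are at most $m^{K+1}$ basic pairs with $\min W=0$. So for large $m$ we can fix $D$ and $S$ satisfying (a), and (\ref{basic}) for all basic pairs.

Now take any $T$ and $W$. The points $t$ and $t+m$, $t\in T$, cut $W$ into intervals $W'$ on each of which the set $T'=\{t\in T:\ t\le x<t+m\}$ does not depend on $x$. On such a piece, $W'\setminus(D+T)=W'\setminus(D+T')$.

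Pieces with $T'=\emptyset$ are entirely uncovered and cause no loss in (b). At most $2|T|$ pieces have $1\le|T'|\le K$, and by (\ref{basic}) each causes a loss of at most $\delta m/4$. The remaining pieces contain at most $m|T|$ points in all, and each of these points contributes at most $\delta/2$ to the sum in (b). The total loss is at most $\delta m|T|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teoEx}]
{\sl The parameters.}
Fix $g_1$ with $G_q<g_1<g$. Then $kg_1+(1-\alpha)^kL_q>r$ for every $k\ge0$. For $k\ge1$ this follows from the definition of $G_q$, and for $k=0$ it is the hypothesis $p_q<\rho^q$. Only finitely many $k$ have $kg_1<r+1$. So there are $\beta\in(\alpha,1)$ and $r_1>r$ such that
\begin{equation}\label{cost}
kg_1+(1-\beta)^kL_q\ge r_1\qquad\text{for all }k\ge0 .
\end{equation}
Put $\gamma=(g-g_1)/2$ and $\delta=\gamma/L_q$. Take $m$, $S$ and $D$ from Lemma \ref{cover}, with $m$ large.

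\medskip
{\sl The process.}
Let $(\omega_t)_{t\in\Z}$ and $(\xi_x)_{x\in\Z}$ be independent Bernoulli variables, with parameters $e^{-gm}$ and $p_0$ respectively. Define
\[
I_x=\max\Big\{\xi_x,\ \max_{y\in S}\omega_{x-y}\Big\}.
\]
Here $p_0$ solves $1-p=(1-p_0)(1-e^{-gm})^{|S|}$, and $0<p_0\le p$ for large $m$. The sequence is stationary, associated and $m$-dependent, and its marginal is $p$.

If $\omega_t=1$, then $I_x=1$ on $S+t$. Taking $t=0$ gives (b). Taking $t=0,m,\dots,n-m$ simultaneously gives (c).

\medskip
{\sl The clusters.}
Fix $s\ge1$ and let $C_s=\{I_0=1,\ R\ge s\}$. This event depends only on $I_0,\dots,I_{qs}$. These variables are determined by $\xi$ and by the random set
\[
\cT=\{t\in(-m,qs]:\ \omega_t=1\}.
\]
If $\cT=\emptyset$, then $I=\xi$ on $[0,qs]$. Since $p_0\le p$,
\begin{equation}\label{empty}
\P(C_s,\ \cT=\emptyset)\le p\,p_q^{\,s}.
\end{equation}

Now condition on $\cT=T$, with $T\ne\emptyset$, and put $U=[1,s-q+1]\setminus(D+T)$. For $x\in U$, the interval $[x,x+q)$ lies in $[1,s]$, and it misses $S+T$ by Lemma \ref{cover}(a). Hence $I=\xi$ on this interval. On $C_s$ there are no $q$ consecutive zeros in $[1,s]$, so each of these intervals contains a point where $\xi$ equals one.

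Some residue class modulo $q$ contains at least $|U|/q$ points of $U$, and the corresponding intervals are disjoint. Therefore
\[
\P(C_s,\ \cT=T)\le e^{-gm|T|}\,p_q^{\,|U|/q}=\exp\big(-gm|T|-L_q|U|\big).
\]
We have $|U|\ge|[1,s]\setminus(D+T)|-q$ and $m|T|\ge\sum_{x=1}^sk_T(x)$. So Lemma \ref{cover}(b) and (\ref{cost}) give
\begin{align*}
gm|T|+L_q|U|
&\ge(g-g_1-\delta L_q)\,m|T|-qL_q\\
&\qquad+\sum_{x=1}^s\Big[g_1k_T(x)+(1-\beta)^{k_T(x)}L_q\Big]\\
&\ge\gamma m|T|-qL_q+r_1s .
\end{align*}

Set $\kappa_m=(q+m)e^{-\gamma m}$. The interval $(-m,qs]$ has $qs+m\le s(q+m)$ points. Summing over its nonempty subsets,
\begin{align*}
\P(C_s,\ \cT\ne\emptyset)
&\le p_q^{-1}e^{-r_1s}\Big[(1+e^{-\gamma m})^{qs+m}-1\Big]\\
&\le p_q^{-1}e^{-r_1s}\,(e^{s\kappa_m}-1)
\ \le\ p_q^{-1}\kappa_m\,s\,e^{-(r_1-r-\kappa_m)s}\,\rho^s .
\end{align*}
Since $r_1>r$ and $\kappa_m\to0$, for large $m$ this is at most $\eta p\rho^s$ simultaneously for all $s\ge1$. Adding (\ref{empty}) and dividing by $p$ proves (a).

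Finally, if $\eta\le1-p_q/\rho$, then (a) implies (\ref{tail}). By (c), $J_q\le g$ for every $g>G_q$.
\end{proof}

\subsection{Large deviations}

The next lemma turns a deviation in a single window into a stationary process.

\begin{lema}\label{blocks}
Let $(I_x)$ be stationary and associated, let $0<\alpha\le1$, and put $\pi=\P(N_n\ge\alpha n)$. There is a stationary $\{0,1\}$-valued sequence $(Y_x)$ with $\P(Y_0=1)\ge\alpha$ such that, for all $\ell\ge1$ and $S\subset[0,\ell)$,
\[
u(S)\ge\pi^{\ell/n+2}\ \E\prod_{x\in S}Y_x .
\]
\end{lema}

\begin{proof}
By (\ref{super}), $\pi\ge p^n>0$. Draw $\theta$ uniformly from $[0,n)$. Fill the blocks $\Lambda_j=[\theta+jn,\theta+(j+1)n)$, $j\in\Z$, with independent copies of $(I_0,\dots,I_{n-1})$ conditioned on $N_n\ge\alpha n$. The resulting sequence $Y$ is stationary, and
\[
\P(Y_0=1)=\frac1n\,\E(N_n\mid N_n\ge\alpha n)\ge\alpha .
\]

Fix $\theta$. By the stationarity of $I$ and the definition of conditional probability,
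\[
u(S\cap\Lambda_j)\ge\pi\,\E\Big(\prod_{x\in S\cap\Lambda_j}Y_x\ \Big|\ \theta\Big).
\]
At most $\ell/n+2$ blocks meet $[0,\ell)$. Multiply over these blocks, using (\ref{super}) on the left and conditional independence on the right. Then average over $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teoUp}]
{\sl The general bound.}
Let $Y^1,\dots,Y^k$ be independent copies of the sequence in Lemma \ref{blocks}. For every partition of $[0,\ell)$ into sets $S_0,S_1,\dots,S_k$, possibly empty, (\ref{super}) and the lemma give
\[
u([0,\ell))\ge p^{|S_0|}\prod_{i=1}^ku(S_i)
\ge\pi^{k(\ell/n+2)}\ \E\Big[p^{|S_0|}\prod_{i=1}^k\prod_{x\in S_i}Y^i_x\Big].
\]
Choose the partition at random, independently of the $Y^i$. Each point goes independently to $S_0$ with probability $w$, and to each other set with probability $(1-w)/k$. Averaging over the partition,
\[
u([0,\ell))\ge\pi^{k(\ell/n+2)}\ \E\prod_{x=0}^{\ell-1}\Big(wp+\frac{1-w}{k}\sum_{i=1}^kY^i_x\Big).
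\]
For each $x$, the variable $\sum_iY^i_x$ is binomial and stochastically dominates $B$. By Jensen's inequality,
\[
u([0,\ell))\ge\pi^{k(\ell/n+2)}\exp\Big(\ell\,\E\log\big(wp+(1-w)B/k\big)\Big).
\]
Take $\ell$-th roots and let $\ell\to\infty$. By (\ref{runs}),
\[
\rho\ge\pi^{k/n}\exp\Big(\E\log\big(wp+(1-w)B/k\big)\Big),
\]
which is (\ref{main}).

\medskip
{\sl The explicit bounds.}
Inequality (\ref{explicit}) follows from (\ref{main}) with $w=1/(k+1)$ and Lemma \ref{binomial}(a).

For (\ref{bernstein}), put $\alpha=\rho+\epsilon$ and $z=\epsilon/\alpha\in(0,1)$. Choose
\[
c=\log^+L+5/z,\qquad k=\lceil c/\alpha\rceil .
\]
Then
\[
\log\frac\alpha\rho\ge z,\qquad
(1-\alpha)^kL\le e^{-5/z}\le\frac{2z^2}{25}\le\frac z{10},\qquad
\frac2{(k+1)\alpha}\le\frac{2z}5 .
\]
So the bracket in (\ref{explicit}) is at least $z/2$. Also $k\alpha\le c+1\le\log^+L+6/z$. The exponent is therefore at least
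\[
\frac{\alpha z}{2(\log^+L+6/z)}=\frac{\epsilon^2}{12\alpha+2\epsilon\log^+L}.\qedhere
\]
\end{proof}

\subsection{The optimal exponent}

In this subsection $b=-\log(1-\alpha)$.

\begin{proof}[Proof of Theorem \ref{teoLarge}]
(a) For small $p$ one has $L_q>r$, so Theorem \ref{teoEx} applies. The $k$-th term in the definition of $G_q$ is at most $r/k$, and it is positive only if $kb>\log(L_q/r)$. Hence
\[
J_q\le G_q\le\frac{rb}{\log(L_q/r)} .
\]
The upper bound follows because $\log(L_q/r)\sim\log L$ as $p\to0$.

For the lower bound, fix $\delta>0$ and take $k=\lceil(1+\delta)(\log L)/b\rceil$ in (\ref{explicit}). Then $k\to\infty$ and $(1-\alpha)^kL\le L^{-\delta}\to0$. Thus $\liminf J_q\log L\ge b\log(\alpha/\rho)/(1+\delta)$. Now let $\delta\to0$.

\medskip
(b) The upper bound is Theorem \ref{teoEx}. Let $k$ attain the maximum $G=G_1(p,\rho,\alpha)$. Then
\[
r-(1-\alpha)^kL=kG,\qquad r-(1-\alpha)^{k+1}L\le(k+1)G .
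\]
Subtracting gives $\alpha(1-\alpha)^kL\le G$. Therefore $r\le kG+G/\alpha\le2kG/\alpha$. Apply (\ref{explicit}) with this $k$, and use $\log(1/\alpha)\le1/(2\alpha)$:
\[
J_1\ge G-\frac1k\Big(\log\frac1\alpha+\frac1\alpha\Big)\ge G-\frac{3}{2\alpha k}\ge G-\frac{3G}{\alpha^2r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{teoMild}]
(a) Replacing $v_n$ by $1/n+\sup_{j\ge n}v_j$, we may assume that $v_n$ decreases and that $v_n\ge1/n$. Define $C>0$ by $e^{-C\sqrt{v_1}}=1-p/\rho$, and put $c_j=C(\sqrt{v_j}-\sqrt{v_{j+1}})$.

For $t\in\Z$ and $j\ge1$, select the interval $[t,t+2j)$ with probability $1-e^{-c_j/(2j)}$, all selections being independent. Let $V_x$ be the indicator that $x$ belongs to a selected interval. Then
\[
\P(V_0=0)=e^{-\sum_jc_j}=1-p/\rho .
\]
Set $I_x=V_x\zeta_x$, where the $\zeta_x$ are independent Bernoulli($\rho$) variables, independent of $V$. This is a nondecreasing, shift-equivariant function of an independent and identically distributed sequence. So it is stationary, associated and ergodic. Its marginal is $p$, and
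\[
u([0,s])\le\P(V_0=1)\,\rho^{s+1}=p\rho^s .
\]
Hence it belongs to $\cP_1(p,\rho)$.

For $j\ge n$, at least $j$ intervals of length $2j$ contain $[0,n)$. Also $\sum_{j\ge n}c_j=C\sqrt{v_n}$. Thus
\begin{equation}\label{slow}
\P(N_n\ge\alpha n)\ge\big(1-e^{-C\sqrt{v_n}/2}\big)\,\P(\zeta_0+\dots+\zeta_{n-1}\ge\alpha n).
\end{equation}
For $\alpha=\rho$ the last factor tends to $1/2$, so the right side eventually exceeds $v_n$. Since $v_n\ge1/n$, it follows that $J_1=0$ for $\alpha\le\rho$. For $\alpha>\rho$, inequality (\ref{bernstein}) gives $J_1>0$.

\medskip
(b) The first factor in (\ref{slow}) is $e^{-o(n)}$. By Cram\'er's theorem,
\[
J_1(p,\rho,\rho+\epsilon)\le H(\rho+\epsilon|\rho)=(1+o(1))\,\frac{\epsilon^2}{2\rho(1-\rho)} .
\]
For the converse, apply (\ref{main}) with $\alpha=\rho+\epsilon$, $k=\lceil(1-\rho)/\epsilon\rceil$ and $w=k^{-2}$. Lemma \ref{binomial}(b) gives
\[
J_1\ge\frac1k\left[\log\frac\alpha\rho-\frac{1-\alpha}{2\alpha k}-o(\epsilon)\right]
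=(1+o(1))\,\frac{\epsilon}{1-\rho}\left[\frac\epsilon\rho-\frac{\epsilon}{2\rho}\right].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{corSpread}]
For $0<t\le L$ put
\[
\varphi(t)=\min_{c\ge0}\,(ct+Le^{-c})=t\,(1+\log(L/t)).
\]
This function increases strictly from $0$ to $L$, and $\varphi(r)>r$. So $a$ is well defined.

Let $u(S)=e^{-t|S|}$ for a sequence in the class. Then $0<t\le L$, since $p^{|S|}\le u(S)\le p$. Fix $c>0$, and select each translate of $S$ independently with probability $1-e^{-c/|S|}$. On average, at most $c(\ell+\operatorname{diam}S)/|S|$ selected translates meet $[0,\ell)$, and they leave $\ell e^{-c}$ points of this interval uncovered. Cover those points by singletons, apply (\ref{super}), and average the logarithms. This gives
\[
-\log u([0,\ell))\le ct\,(\ell+\operatorname{diam}S)+\ell Le^{-c}.
\]
Letting $\ell\to\infty$ yields $r\le ct+Le^{-c}$ for every $c>0$. Hence $\varphi(t)\ge r$, that is, $t\ge a$.

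Conversely, $\varphi(a)=r$ gives $r-Le^{-kb}\le akb$ for all $k$. So $G_1(p,\rho,\alpha)\le ab$ for every $\alpha\in(0,1)$. By Theorem \ref{teoEx}(a) and (b), the supremum is at least $e^{-ab/\alpha}$. Finally $b/\alpha\to1$ as $\alpha\to0$.
\end{proof}

\section{Appendix}

\subsection{Bounded differences}

We recall McDiarmid's inequality \cite{mcdiarmid}.

\begin{lema}\label{mcd}
Let $F$ be a function of $N$ independent variables that changes by at most $c$ when one variable is changed. Then, for $t>0$,
\[
\P(F\le\E F-t)\le\exp\big(-2t^2/(Nc^2)\big).
\]
\end{lema}

\subsection{Logarithmic moments of the binomial law}

\begin{lema}\label{binomial}
Let $B$ be binomial with parameters $k\ge1$ and $\alpha\in(0,1]$, and let $0<p<1$.
\begin{itemize}
\item[(a)] One has
\[
\E\log\frac{p+B}{k+1}\ge\log\alpha-(1-\alpha)^kL-\frac2{(k+1)\alpha}.
\]
\item[(b)] If $k\ge2$, $w=k^{-2}$ and $\alpha\ge p$, then
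\[
\E\log\big(wp+(1-w)B/k\big)\ge\log\alpha-\frac{1-\alpha}{2\alpha k}-C_p\,\frac{\log k}{k^{3/2}},
\]
where $C_p$ depends only on $p$.
\end{itemize}
\end{lema}

\begin{proof}
(a) For $B\ge1$ one has $\log(1+1/B)\le1/B\le2/(B+1)$. So, in all cases,
\[
\log(p+B)\ge\log(B+1)-\frac2{B+1}-L\,\mathbf 1_{\{B=0\}} .
\]
Moreover,
\[
\E\frac1{B+1}=\frac{1-(1-\alpha)^{k+1}}{(k+1)\alpha}\le\frac1{(k+1)\alpha}.
\]
Jensen's inequality then gives $\E\log(B+1)\ge\log((k+1)\alpha)$, and (a) follows.

\medskip
(b) Let $0<z_0\le1/2$. For all $z\ge z_0$,
\[
\log z\ge(z-1)-\tfrac12(z-1)^2-8\log(1/z_0)\,|z-1|^3 .
\]
For $z\ge1/2$ this follows from Taylor's formula. For $z<1/2$ the right side is at most $\log z_0$.

Apply this with $z_0=wp$ to $Z=(wp+(1-w)B/k)/\alpha$. We have
\[
Z-1=(1-w)\,\frac{B-k\alpha}{k\alpha}-w\Big(1-\frac p\alpha\Big).
\]
Hence $\E(Z-1)\ge-k^{-2}$ and $\E(Z-1)^2\le(1-\alpha)/(\alpha k)+k^{-4}$. Since $\E(B-k\alpha)^4\le k^2$ and $\alpha\ge p$, also $\E|Z-1|^3=O(k^{-3/2})$, with a constant depending only on $p$. Taking expectations proves (b).
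\end{proof}

\end{document}
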